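\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\Vcal{\mathcal V}
\def\Ecal{\mathcal E}
\def\Gcal{\mathcal G}
\def\bI{\mathbf I}
\def\one{\mathbf 1}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{The Price of Euclidean Geometry in Token Prediction:\\ A Sharp Trade-off between Curvature and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The token embeddings of a softmax predictor are known to reflect the Hellinger geometry of context distributions when the predictor is accurate and its log-partition function has nearly constant curvature. We show that these two requirements conflict, and we determine the trade-off. For a typical bigram language on $d$ tokens whose next-token distributions follow Zipf's law, the smallest prediction error of a model with curvature ratio at most $\kappa\in[2,\sqrt d\,]$ is $\log^2(d/\kappa^2)/(4\log d)+O(\log\log d)$. A well-conditioned model therefore loses half of the information in the context, whatever its dimension, encoder, or coordinates. This is a special case of a formula that holds for every rank-probability profile. We also determine the worst case over all languages, to the same precision. It lies between $0.317\log(d/\kappa^2)$ and $e^{-1}\log(d/\kappa^2)$, and the constant $1/e$ is attained for bounded $\kappa$. Finally, a four-dimensional example shows that control of curvature cannot be dropped: under exact prediction, near-synonyms can be farther apart than random pairs of tokens, on average, in every coordinate system.
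\end{abstract}

\section{Introduction}
\label{sc:intro}

Distances between token embeddings are routinely read as semantic dissimilarities, and \citet{wang2026} recently gave this practice a statistical foundation. Under a softmax head, the fitted context distributions of the $d$ token types form an exponential family whose natural parameters are the embeddings $E_v$. Suppose that the Hessian of its log-partition function has eigenvalues between $b^2$ and $B^2$ on the convex hull of the embeddings. Let $\epsilon_p$ be the population prediction error and $p_{\min}$ the smallest token frequency. Theorem~1 of that paper shows that the squared Hellinger distance $\Gamma_h(u,v)$ between the true context distributions of two tokens satisfies
\begin{equation}
\label{eq:wang}
\sqrt{1-e^{-b^2\|E_u-E_v\|^2/8}}-\sqrt{\frac{\epsilon_p}{p_{\min}}}\le\sqrt{\Gamma_h(u,v)}\le\sqrt{1-e^{-B^2\|E_u-E_v\|^2/8}}+\sqrt{\frac{\epsilon_p}{p_{\min}}}.
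\end{equation}
The comparison is informative when both $\epsilon_p$ and the \emph{curvature ratio} $B/b$ are small. Each is easy to control separately, the first by a wide head and the second by a head that ignores the context. Since the ratio depends on the coordinates, one may hope that enough dimensions, a flexible encoder, and a good change of basis will control both. Is this possible? If not, how much accuracy must be given up?

Several lines of work bear on this question. \citet{picozzi2026} studies the same exponential family and identifies its curvature with the class-conditional covariance of the hidden state. \citet{park2026} argue that the natural geometry of a softmax representation is dually flat rather than Euclidean. \citet{nielsen2025,nielsen2026} show that closeness in Kullback--Leibler divergence does not force two models to have linearly similar representations, whereas closeness of logits does. For two-token categories, \citet{abrahao2026} bounds feature dispersion from below by conditional information. The literature on the softmax bottleneck \citep{yang2018,zucchet2026} limits what a head of small dimension can predict, but those limits disappear once the dimension reaches $d$. To our knowledge, none of these works bounds the prediction error in terms of the curvature ratio.

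In this paper we compute $\epsilon^\ast(\kappa)$, the smallest prediction error among all models with $B/b\le\kappa$. The answer is expressed through one functional. For a bounded random variable $W\ge0$ and $\tau\ge0$, let
\begin{equation}
\label{eq:Phi}
\Phi_W(\tau)=\EE W-\sup_{t\ge0}\EE\big[\min\{W,t+\tau\}\,\bI(W\ge t)\big].
\end{equation}
Here $W$ plays the role of the pointwise information that a context carries about its target. The functional is the loss of a predictor that ignores all evidence weaker than a threshold $t$ and caps the remaining evidence at $t+\tau$.

Our first results show that a well-conditioned model is essentially such a predictor, with $\tau=\log\kappa^2$. For every language, a model with ratio at most $\kappa$ attains the loss \eqref{eq:Phi} up to $O(\log\log d)$. For typical bigram languages with any prescribed profile of next-token probabilities, no such model does better, to the same precision. Under Zipf's law this gives
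$$
\epsilon^\ast(\kappa)=\frac{\log^2(d/\kappa^2)}{4\log d}+O(\log\log d),\qquad 2\le\kappa\le\sqrt d .
$$
For bounded $\kappa$, this is half of the error of ignoring the context altogether. On these languages, \eqref{eq:wang} is either vacuous or has exponents $b^2$ and $B^2$ that differ by a factor of at least $d^{1-o(1)}$.

We next determine the worst case over all languages, for every $\kappa$. For bounded $\kappa$ it is $(1/e+o(1))\log d$. The constant comes from economics: at $\tau=0$, \eqref{eq:Phi} is the regret of a seller who posts a price $t$ to a buyer with value $W$, and \citet{bergemann2008} found the minimax regret $1/e$ for that problem. For $\tau>0$ we solve the corresponding extremal problem through a delay equation.

Our last result addresses whether the curvature condition is only a convenience of the proof of \eqref{eq:wang}. We exhibit a language that is predicted exactly in dimension four, and for which every exact nondegenerate model places near-synonyms farther apart, on average, than random pairs. Thus some control of curvature is needed for geometry recovery, and that control can cost a constant fraction of what there is to learn.

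\section{Prediction under a Curvature Constraint}
\label{sc:setup}

\subsection{Well-Conditioned Models}

A \emph{language} is the joint law $p$ of a finite-valued context $X$ and a target token $Y\in\Vcal$, where $|\Vcal|=d$. We write $L=\log d$. Except in Section~\ref{sc:example}, $d$ is assumed to exceed an absolute constant. The constant $C$ and the constants in $O(\cdot)$ are absolute.

A \emph{model} consists of a dimension $s$, embeddings $E_v\in\RR^s$, biases $\beta_v\in\RR$, and a representation $\Theta=\Theta(X,U)\in\RR^s$. Here $U$ is a finite-valued random variable, independent of $(X,Y)$, whose law is part of the model. It stands for observed text that is irrelevant to the target; Section~\ref{sc:random} explains how the earlier tokens of a Markov chain supply it. Allowing $U$ and $\beta$ only strengthens our lower bounds. Our constructions use $U$ but have $\beta=0$. The predicted probabilities, their averages, and the prediction error are
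$$
q_v=\frac{e^{E_v^T\Theta+\beta_v}}{Z},\qquad Z=\sum_{u\in\Vcal}e^{E_u^T\Theta+\beta_u},\qquad \bar q_v=\EE q_v,\qquad \epsilon_p=\EE\log\frac{p(Y|X)}{q_Y}.
$$

Following \citet{wang2026}, let $A(e)=\log\EE[\exp(e^T\Theta)/Z]$. Let $Q_e$ be the law of $(X,U)$ reweighted by $\exp(e^T\Theta-A(e))/Z$. Then $\nabla A(e)$ and $\nabla^2A(e)$ are the mean and covariance of $\Theta$ under $Q_e$. At $e=E_v$ the weight is $q_v/\bar q_v$, so $Q_{E_v}$ is the fitted context distribution of $v$. Let $\Ecal$ be the span of the differences $E_u-E_v$. We call the model \emph{$\kappa$-conditioned} if there are $0<b\le B\le\kappa b$ such that
\begin{equation}
\label{eq:curv}
b^2\|a\|^2\le a^T\nabla^2A(e)a\le B^2\|a\|^2\qquad\text{for all }a\in\Ecal,\ e\in{\rm conv}\{E_v:v\in\Vcal\}.
\end{equation}
This is Assumption~1(3) of \citet{wang2026}. The quantity of interest is
$$
\epsilon^\ast(\kappa)=\inf\{\epsilon_p:\text{ the model is $\kappa$-conditioned}\},
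$$
where the infimum ranges over all dimensions, encoders, and coordinate systems.

Condition \eqref{eq:curv} has a direct geometric meaning. The Bhattacharyya distance between $Q_e$ and $Q_{e'}$ is $J(e,e')=\{A(e)+A(e')\}/2-A((e+e')/2)$. By Taylor's theorem, \eqref{eq:curv} holds if and only if $b^2\|e-e'\|^2\le 8J(e,e')\le B^2\|e-e'\|^2$ throughout the convex hull. Hence $\kappa$ bounds the distortion with which Euclidean distance represents statistical distance among the tokens and their interpolations.

\subsection{An Upper Bound for Every Language}

Let $\iota(x,v)=\log\{p(v|x)/p(v)\}$ be the pointwise mutual information, and let $W_p$ be $\iota(X,Y)$ clipped to the interval $[0,L]$.

\begin{theorem}
\label{thm:upper}
For every language with positive token frequencies and every $\kappa\ge2$,
$$
\epsilon^\ast(\kappa)\le\Phi_{W_p}(\log\kappa^2)+2\log\log d+14 .
$$
\end{theorem}

The model behind Theorem~\ref{thm:upper} uses the thresholded and capped pointwise mutual information as its logits. It then adds bounded noise whose covariance masks the differences between the class-conditional covariances. Strong evidence is rare, since $\PP(\iota(X,v)\ge t)\le e^{-t}$, while the cap limits the reweighting in $Q_e$ to about $e^{t+\tau}$. The product of these factors is $e^\tau=\kappa^2$, whatever the threshold. In particular, good conditioning is nearly free when the evidence always has about the same strength, however large that strength is. A cost can arise only when the evidence is spread over many scales.

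\section{Limits of Well-Conditioned Representations}
\label{sc:limits}

\subsection{A Lower Bound in Every Dimension}

We consider languages in which the contexts rank the vocabulary differently but share a \emph{profile}, that is, a probability vector $\rho_1\ge\cdots\ge\rho_d\ge0$. Each context $x$ has a bijection $\sigma_x:\{1,\ldots,d\}\to\Vcal$, and $p(\sigma_x(r)|x)=\rho_r$. The rank $R$ of the target has law $\rho$ and is independent of $X$. Put $W_\rho=\log(d/R)$. For $0\le j\le\log_2d$ and $h:\Vcal\to\RR$, define
$$
I_j=\{r\le d:2^j\le r<2^{j+1}\},\qquad (T_jh)(x)=\sum_{r\in I_j}\rho_r\,h(\sigma_x(r)),\qquad \|h\|_\Vcal^2=\frac1d\sum_{v}h(v)^2 .
$$

\begin{assumption}
\label{asp:mix}
The language has the form above and satisfies the following conditions.
\begin{enumerate}
\item The context $X$ is uniform on $N\ge d$ states.
\item For all $j$ and $v$, $\ |\PP(Y=v,R\in I_j)-\PP(R\in I_j)/d|\le L^22^{-j/2}/d$.
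\item For all $j$ and all $h$ with $\sum_vh(v)=0$, $\ \{\EE (T_jh)(X)^2\}^{1/2}\le L^22^{-j/2}\|h\|_\Vcal$.
\end{enumerate}
\end{assumption}

The second condition says that the tokens are used about equally often at each scale of ranks. The third says that the tokens at one scale behave like a random sample from the vocabulary. Neither restricts the profile, and Theorem~\ref{thm:random} shows that both hold for typical rankings.

\begin{theorem}
\label{thm:lower}
Under Assumption~\ref{asp:mix}, for every $\kappa\ge1$, every $\kappa$-conditioned model satisfies
$$
\epsilon_p\ge\Phi_{W_\rho}(\tau)-C\log\log d,\qquad\text{where }\tau=\log(\kappa^2N/d).
$$
\end{theorem}

Informally, the mechanism is as follows. Take $N=d$ and $b=1$, and ignore logarithmic factors. The lower curvature bound keeps the embeddings of co-occurring tokens close, so most embeddings lie in a bounded ball. The average of $k$ scattered embeddings is then within $k^{-1/2}$ of the center. To favor these $k$ tokens, a context must move $\Theta$ by $\sqrt k$. If the same context gives probability $q_v$ to some token $v$, it contributes $kq_v$ to an eigenvalue of $\nabla^2A(E_v)$, which forces $q_v\le\kappa^2/k$. Modeling the tail of a next-token distribution therefore caps its head. The proof turns this into a bound for arbitrary encoders, and it uses \eqref{eq:curv} only on segments joining two embeddings.

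\subsection{The Exact Trade-off for Typical Languages}
\label{sc:random}

We use two random languages with profile $\rho$. In a \emph{random table}, the $N\ge d$ equally likely states have independent uniformly random rankings. In a \emph{random chain}, $\Vcal=\ZZ_d$, one uniformly random bijection $\sigma$ is drawn, and $\sigma_x(r)=x+\sigma(r)$ for $x\in\ZZ_d$. This is a stationary bigram language in which $X$ is the preceding token, $N=d$, and every token has frequency exactly $1/d$.

In a random chain, the increments of the text before $X$ are independent of $(X,Y)$. Every deterministic encoder of a finite window of text is therefore a model in our sense. Conversely, if $\rho_1<1$, these increments can replace $U$ in our constructions once the window is long enough; see the remark after Lemma~\ref{lm:noise}.

\begin{theorem}
\label{thm:random}
Fix a profile $\rho$ and $\kappa\ge2$, and let $\tau=\log(\kappa^2N/d)$. With probability at least $1-1/d$, a random table or random chain satisfies Assumption~\ref{asp:mix} and
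$$
\big|\epsilon^\ast(\kappa)-\Phi_{W_\rho}(\tau)\big|\le C\log\log d .
$$
\end{theorem}

Zipf's law spreads the evidence evenly over all scales, and for it the formula is explicit.

\begin{corollary}
\label{cor:zipf}
Let $\rho_r$ be proportional to $1/r$ for $r\le k$ and zero for $r>k$. On the event in Theorem~\ref{thm:random},
$$
\epsilon^\ast(\kappa)=O(\log\log d)+
\begin{cases}
\dfrac{(\log d-\tau)_+^2}{4\log d}, & k=d,\\[3mm]
\dfrac{(\log k-\tau)_+^2}{2\log k}, & 2\le k\le\sqrt d.
\end{cases}
$$
\end{corollary}

Consider a random chain with $k=d$. Its mutual information is $I(X;Y)=\frac12\log d+O(\log\log d)$, so the best model with $\kappa=d^{o(1)}$ captures asymptotically one half of it. Inequality \eqref{eq:wang} says nothing unless $\epsilon_p<1/d$, and even a bounded $\epsilon_p$ requires $\kappa\ge d^{1/2-o(1)}$. Rare tokens play no part in this, because all frequencies are equal.

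The second case separates the cost of curvature from the cost of dimension. It satisfies the sparsity condition in Assumption~3(5) of \citet{wang2026}, with a parameter of order $k\log k$. By the classical moment-curve construction \citep{gale1963,zucchet2026}, a head of dimension $2k$ predicts it arbitrarily well. Indeed, take $E_v=(v,v^2,\ldots,v^{2k})$ and logits $P_x(v)-M\prod_{r\le k}(v-\sigma_x(r))^2$, where the polynomial $P_x$ interpolates $\log p(\cdot|x)$ on its support and $M\to\infty$. Now let $k=\lfloor d^\alpha\rfloor$ for any fixed $\alpha\in(0,1/2]$. On a random chain, a model of any dimension with $\kappa=d^{o(1)}$ has error at least $(\frac12-o(1))\log k$. To first order, this is the error of guessing uniformly among the $k$ plausible tokens.

\subsection{The Worst Case over All Languages}

For $0\le\gamma<1$, define $\varphi_\gamma$ on $(0,\infty)$ by $\varphi_\gamma=0$ on $(1,\infty)$, $\varphi_\gamma=1$ on $[1-\gamma,1]$, and
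\begin{equation}
\label{eq:delay}
\varphi_\gamma(t)=1+\int_t^{1-\gamma}\frac{\varphi_\gamma(u+\gamma)}{u}\,du,\qquad 0<t<1-\gamma .
\end{equation}
For $\gamma>0$ this determines $\varphi_\gamma$ in steps of length $\gamma$, and $\varphi_0(t)=1/t$ on $(0,1]$. Let $\psi(\gamma)$ be the unique number in $(0,1-\gamma)$ with $\int_{\psi(\gamma)}^1\varphi_\gamma=1$.

\begin{theorem}
\label{thm:minimax}
Let $2\le\kappa<\sqrt d$ and $\gamma=\log\kappa^2/\log d$. Over all languages on $d$ tokens with positive token frequencies,
$$
\sup_p\epsilon^\ast(\kappa)=\psi(\gamma)\log d+O(\log\log d),
$$
and a stationary bigram language with uniform frequencies attains this value. Moreover,
$$
z_\ast(1-\gamma)\le\psi(\gamma)\le e^{-1}(1-\gamma),
$$
where $z_\ast=0.3178\ldots$ is the root in $(0,1)$ of $z\{2+\log(1/z)\}=1$. The left inequality is an equality for $\gamma\ge1/2$, and $\psi(\gamma)\to\psi(0)=1/e$ as $\gamma\to0$.
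\end{theorem}

Theorem~\ref{thm:minimax} identifies the best guarantee on the pair $(\epsilon_p,B/b)$ that can hold without assumptions on the language. Bounded distortion can always be obtained by inflating perplexity by a factor $d^{1/e+o(1)}$, and for some languages this factor is necessary. No architecture, regularizer, or implicit bias can improve on it while the head remains a softmax.

\section{Geometry without the Curvature Constraint}
\label{sc:example}

Since good conditioning is expensive, one may ask what remains of \eqref{eq:wang} without it. Some nondegeneracy is clearly needed, because coordinates on which $\Theta$ vanishes can change the embedding distances without changing the predictions. Call a model \emph{nondegenerate} if it is $\kappa$-conditioned for some finite $\kappa$.

\begin{theorem}
\label{thm:reverse}
Let $d=10n$ with $n$ odd, and let $\delta>0$. There are a language with uniform token frequencies and a partition $\mathcal P$ of $\Vcal$ into pairs with the following properties.
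\begin{enumerate}
\item $\Gamma_h(u,v)\le\delta$ for $\{u,v\}\in\mathcal P$, and $\Gamma_h(u,v)\ge1-\delta$ for all other $u\ne v$.
\item Some nondegenerate model of dimension four has $\epsilon_p=0$.
\item Every nondegenerate model with $\epsilon_p=0$, in any dimension, satisfies
$$
\frac1{|\mathcal P|}\sum_{\{u,v\}\in\mathcal P}\|E_u-E_v\|^2\ge\frac{1.3}{d^2}\sum_{u,v\in\Vcal}\|E_u-E_v\|^2 .
$$
\end{enumerate}
\end{theorem}

In this example the communities are almost perfectly separated, no token is rare, and prediction is exact. Nevertheless, no inner product makes the members of a community even as close on average as two random tokens. The role of $B/b$ in \eqref{eq:wang} therefore cannot be removed by a change of coordinates.

\section{Concluding Remarks}

The two hypotheses that yield Euclidean semantic geometry, accurate prediction and nearly constant curvature, cannot in general be imposed together. For typical bigram languages, a model with curvature ratio $\kappa$ can use evidence only within a window of length $\log\kappa^2$. This rule determines its best prediction error to within $O(\log\log d)$, and it also gives the worst case over all languages.

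The scope of these results has limits. They are asymptotic, and the constants in the remainder are too large to give numerical predictions at current vocabulary sizes. The upper bounds use dimension $d$ and auxiliary randomness. The lower bound concerns \eqref{eq:curv}, and a comparison of distances between token pairs alone may hold for a particular model even when \eqref{eq:curv} fails. The price also depends on the language. By Theorem~\ref{thm:random}, it is $O(\log\log d)$ for random tables with $N\ge d^2/\kappa^2$, where each token is averaged over many unrelated contexts. It is large when a token is strongly tied to a few contexts that have broad tails of their own. Measuring how common this pattern is in natural text, and finding the joint trade-off among dimension, curvature, and accuracy, are natural next steps.

\begin{appendices}
\section{Proof}

We write $H_k=\sum_{r\le k}1/r$ and $c_0=10^{-5}$. We use without comment that $\rho_r\le1/r$, that $H_d\le2L$, and that there are at most $2L$ blocks $I_j$. Lemmas~\ref{lm:noise}--\ref{lm:chernoff} are in Appendix~\ref{app:lemmas}.

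\subsection{Proof of Theorem~\ref{thm:upper}}

Let $W(x,v)$ be $\iota(x,v)$ clipped to $[0,L]$. Fix $t\ge0$, and put $\tau=\log\kappa^2$, $\zeta=\log(L^2/c_0)$, and
$$
f_v(x)=\big(\min\{W(x,v),t+\tau\}-\zeta\big)_+\,\bI(W(x,v)\ge t).
$$
Since $e^{f_v(x)}\le1+e^{\iota(x,v)}$, we have $\sum_vp(v)e^{f_v(x)}\le2$. Since $\EE e^{\iota(X,v)}=1$, Markov's inequality gives $\EE f_v(X)^2\le L^2e^{-t}$. Hence the diagonal entries of $\Sigma=e^{t-\zeta}\,\EE f(X)f(X)^T$ are at most $c_0$. Either $f\equiv0$, or $t+\tau>\zeta$ and $e^{f_u}\le\kappa^2e^{t-\zeta}$ everywhere. In both cases $\EE[e^{f_u}ff^T]\preceq\kappa^2\Sigma$ for every $u$.

Lemma~\ref{lm:noise}, with $\nu(v)=p(v)$ and $m=0$, now gives a $\kappa$-conditioned model with
\begin{align*}
\epsilon_p&\le\EE[\iota(X,Y)-f_Y(X)]+1\\
&\le\EE(\iota(X,Y)-L)_++\EE W_p-\EE\big[\min\{W_p,t+\tau\}\bI(W_p\ge t)\big]+\zeta+1 .
\end{align*}
The first term is at most $\EE e^{\iota(X,Y)}/d=d^{-1}\sum_{v,x}p(x|v)p(v|x)\le1$. Optimizing over $t$ and using $\zeta\le2\log L+12$ completes the proof.

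\subsection{Proof of Theorem~\ref{thm:lower}}

Step~2 is a Poincar\'e inequality of the kind used for embeddings of expanders \citep{linial1995}. The use of a spectral bound to force a large norm in Step~4 follows the method for bounding margins \citep{forster2002}.

Write $W=W_\rho$. Since $\Phi_W(\tau)\le L$, and $\Phi_W(\tau)=0$ for $\tau\ge L$, we may assume $\epsilon_p\le L$ and $\tau\le L$. Then $\kappa^2\le d$ and $N\le d^2$. Let $j_0$ be the least integer with $2^{j_0}\ge L^8$, and let $w=\PP(R\ge2^{j_0})$. If $w<1/L$, the choice $t=\log(d/2^{j_0})$ gives $\Phi_W(\tau)\le wL+j_0\log2=O(\log L)$, and there is nothing to prove. So assume $w\ge1/L$.

Subtracting a common vector from the embeddings changes neither the predictions nor \eqref{eq:curv}. We may therefore assume $E_v\in\Ecal$, and then replace $\Theta$ by its projection onto $\Ecal$. After rescaling $E$ and $\Theta$ by reciprocal factors, $I\preceq\nabla^2A\preceq\kappa^2I$ on the convex hull, as operators on $\Ecal$. Put $\mu_v=\nabla A(E_v)$. Summing Assumption~\ref{asp:mix}(2) over $j$ gives
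\begin{equation}
\label{eq:marg}
\max_v\PP(Y=v)\le5L^2/d .
\end{equation}

\paragraph{Step 1: co-occurring tokens are close.}
Fix $u,v$. Let $\Delta=E_v-E_u$, $J_{uv}=J(E_u,E_v)$, and $\alpha(\theta)=\Delta^T\nabla^2A(E_u+\theta\Delta)\Delta$. Taylor's theorem gives $2J_{uv}=\int_0^1\min\{\theta,1-\theta\}\alpha(\theta)\,d\theta$, so $\|\Delta\|^2\le8J_{uv}$. Also $\|\nabla^2A(E_u+\theta\Delta)\Delta\|^2\le\kappa^2\alpha(\theta)$, so $\|\mu_v-\mu_u\|\le\kappa\int_0^1\sqrt{\alpha}$. Apply Cauchy--Schwarz with the weight $\min\{\theta,1-\theta\}+\kappa^{-2}$ and use $\alpha\le\kappa^2\|\Delta\|^2$:
$$
\Big(\int_0^1\sqrt\alpha\Big)^2\le(2J_{uv}+\|\Delta\|^2)\cdot2\log(1+\kappa^2/2)\le20LJ_{uv}.
$$
We have shown that
\begin{equation}
\label{eq:pair}
\|E_u-E_v\|^2\le8J_{uv},\qquad\|\mu_u-\mu_v\|^2\le20L\kappa^2J_{uv}.
\end{equation}
For every state $x$,
$$
e^{-J_{uv}}=\frac{\EE\sqrt{q_uq_v}}{\sqrt{\bar q_u\bar q_v}}\ge\frac1N\,\EE[\sqrt{q_uq_v}\,|X=x].
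$$
By Jensen's inequality, $J_{uv}\le\log N-\frac12\EE[\log q_u+\log q_v|X=x]$. Let $Y'$ be a copy of $Y$ that is conditionally independent given $X$. Entropies on $\Vcal$ are at most $L$, so
\begin{equation}
\label{eq:EJ}
\EE J_{YY'}\le\log N+\EE[-\log q_Y]\le2L+L+\epsilon_p\le4L .
\end{equation}

\paragraph{Step 2: most tokens are close.}
We have $\sum_{j\ge j_0}L^22^{-j/2}\le4/L^2\le w/2$. Let $T=\sum_{j\ge j_0}T_j$, and let $h$ sum to zero. Assumption~\ref{asp:mix} gives $\PP(Y=v,R\ge2^{j_0})\ge w/(2d)$ and $\EE(Th)^2\le w^2\|h\|_\Vcal^2/4$. Restricting to the event that both $Y$ and $Y'$ have rank at least $2^{j_0}$,
$$
\EE(h(Y)-h(Y'))^2\ge2w\,\EE[h(Y)^2\bI(R\ge2^{j_0})]-2\,\EE(Th)^2\ge\frac{w^2}{2}\|h\|_\Vcal^2\ge\frac{\|h\|_\Vcal^2}{2L^2}.
$$
Let $\bar E$ and $\bar\mu$ be the uniform averages of $E_v$ and $\mu_v$. Applying this inequality to each coordinate, together with \eqref{eq:pair} and \eqref{eq:EJ}, gives
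$$
\frac1d\sum_v\|E_v-\bar E\|^2\le64L^3,\qquad\frac1d\sum_v\|\mu_v-\bar\mu\|^2\le160\kappa^2L^4 .
$$
By the data-processing inequality, $\EE[-\log\bar q_Y]\le L+\epsilon_p\le2L$. Since $\PP(Y=v)\ge1/(2Ld)$, it follows that $d^{-1}\sum_v(-\log\bar q_v)\le4L^2$. Define
$$
\Gcal=\{v:\ \|E_v-\bar E\|\le L^5,\ \|\mu_v-\bar\mu\|\le\kappa L^5,\ -\log\bar q_v\le L^7\}.
$$
Markov's inequality gives $|\Vcal\setminus\Gcal|\le d/L^4$, and \eqref{eq:marg} then gives $\PP(Y\notin\Gcal)\le1/L$.

\paragraph{Step 3: a linear bound on the log-probabilities.}
For a scalar or vector function on $\Vcal$, let a tilde denote the function obtained by subtracting its average over $\Gcal$ and then setting it to zero outside $\Gcal$. The result sums to zero. Let $z_v=E_v^T\Theta+\beta_v$. By Jensen's inequality, $\log Z\ge\log|\Gcal|+|\Gcal|^{-1}\sum_{v\in\Gcal}z_v$. Using $q_v\le1$ outside $\Gcal$, we get for every $v$
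\begin{equation}
\label{eq:lin}
\log(dq_v)\le\tilde z_v+\log2+L\,\bI(v\notin\Gcal).
\end{equation}
Fix $o\in\Gcal$ and put $y_v=E_v^T\mu_o+\beta_v$, so that $\tilde z_v=\tilde E_v^T(\Theta-\mu_o)+\tilde y_v$. Since $\log\bar q_v=A(E_v)+\beta_v$,
$$
y_v-y_o=\log(\bar q_v/\bar q_o)-\big\{A(E_v)-A(E_o)-\mu_o^T(E_v-E_o)\big\}.
$$
By convexity, the term in braces lies between $0$ and $(\mu_v-\mu_o)^T(E_v-E_o)$, which is at most $4\kappa L^{10}$ for $v\in\Gcal$. Therefore, for all $v$,
\begin{equation}
\label{eq:size}
\|\tilde E_v\|\le2L^5,\qquad|\tilde y_v|\le10\kappa L^{10}.
\end{equation}
Let $g_j=T_j\tilde E$, computed coordinatewise, and define
$$
S_j=\EE[\tilde z_Y\bI(R\in I_j)\,|\,X,U]=g_j(X)^T(\Theta-\mu_o)+(T_j\tilde y)(X).
$$
By Assumption~\ref{asp:mix}(3) and \eqref{eq:size},
\begin{equation}
\label{eq:g}
\{\EE\|g_j(X)\|^2\}^{1/2}\le2L^72^{-j/2},\qquad\EE|(T_j\tilde y)(X)|\le10\kappa L^{12}2^{-j/2}.
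\end{equation}

\paragraph{Step 4: favoring a block limits the probability of the target.}
We claim that
\begin{equation}
\label{eq:key}
\EE\big[\bI(Y\in\Gcal)\sqrt{q_Y}\,|S_j|\big]\le15L^{12}e^{\tau/2}2^{-j/2}.
\end{equation}
Write $S_j=g_j^T(\Theta-\mu_Y)+g_j^T(\mu_Y-\mu_o)+T_j\tilde y$. The upper curvature bound at $E_v$ says that $\EE[q_v\{a^T(\Theta-\mu_v)\}^2]\le\bar q_v\kappa^2\|a\|^2$ for every fixed $a\in\Ecal$. Take $a=g_j(x)$ and keep only the event $X=x$, which has probability $1/N$:
$$
\EE\big[q_v\{g_j(x)^T(\Theta-\mu_v)\}^2\,\big|\,X=x\big]\le N\bar q_v\kappa^2\|g_j(x)\|^2 .
$$
Because $U$ is independent of $(X,Y)$, the left side does not change if we also condition on $Y=v$. Two applications of Cauchy--Schwarz give
$$
\EE\big[\sqrt{q_Y}\,|g_j^T(\Theta-\mu_Y)|\big]\le\kappa\{N\,\EE\bar q_Y\}^{1/2}\{\EE\|g_j\|^2\}^{1/2}\le2\sqrt5\,L^8e^{\tau/2}2^{-j/2}.
$$
Here we used \eqref{eq:g} and $\EE\bar q_Y\le5L^2/d$, which follows from \eqref{eq:marg}. For the other two terms we use $q_Y\le1$. Since $\|\mu_Y-\mu_o\|\le2\kappa L^5$ on $\{Y\in\Gcal\}$, \eqref{eq:g} bounds their contributions by $4\kappa L^{12}2^{-j/2}$ and $10\kappa L^{12}2^{-j/2}$. As $\kappa\le e^{\tau/2}$, this proves \eqref{eq:key}.

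\paragraph{Step 5: the threshold chosen by the model.}
Let $K$ be the largest $2^j$ with $S_j>1/L$, and let $K=1$ if there is none. Put $t=(\log\{d/(2K)\})_+$. Both are functions of $(X,U)$, so they are independent of $R$. Since $\sqrt K\le1+L\sum_j2^{j/2}|S_j|$, \eqref{eq:key} gives
$$
\EE[\bI(Y\in\Gcal)\sqrt{Kq_Y}]\le31L^{14}e^{\tau/2}.
$$
Define $D_1=\bI(Y\in\Gcal)(\log(Kq_Y)-\tau)_+$ and $D_2=(\log(q_Y/\rho_R))_+$. The inequality $(\log y)_+\le2\log(1+\sqrt y)$ and Jensen's inequality give $\EE D_1\le2\log(1+31L^{14})$. Also $\EE D_2\le\EE[q_Y/\rho_R]\le1$.

Suppose $R<2K$ and $Y\in\Gcal$. Then $W\ge t$, and $\log(dq_Y)$ is bounded both by $W+D_2$ and by $t+\tau+\log2+D_1$. Using \eqref{eq:lin} in the remaining cases, we always have
$$
\log(dq_Y)\le\min\{W,t+\tau\}\bI(W\ge t)+\tilde z_Y\bI(R\ge2K)+D_1+D_2+\log2+L\,\bI(Y\notin\Gcal).
$$
By the independence of $t$ and $W$, the first term has mean at most $\EE W-\Phi_W(\tau)$. The second has mean $\EE\sum_{j:2^j>K}S_j\le2$. Hence $\EE\log(dq_Y)\le\EE W-\Phi_W(\tau)+O(\log L)$.

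Finally, $\EE[1/(R\rho_R)]\le H_d$, so Jensen's inequality gives $\EE\log(d\rho_R)\ge\EE W-\log H_d$. The theorem follows because $\epsilon_p=\EE\log(d\rho_R)-\EE\log(dq_Y)$.

\subsection{Proof of Theorem~\ref{thm:random}}

By Theorem~\ref{thm:lower}, it suffices to verify Assumption~\ref{asp:mix} and the upper bound. In each case, the failure probabilities below sum to less than $1/d$.

\paragraph{Random chains.}
Assumption~\ref{asp:mix}(2) holds with left side zero. The operator $T_j$ is a convolution, with eigenvalue $\sum_{r\in I_j}\rho_r\chi(\sigma(r))$ at a character $\chi$ of $\ZZ_d$. For nontrivial $\chi$, the values $\chi(\sigma(r))$ are sampled without replacement from a population with mean zero. Hoeffding's inequality remains valid for such samples \citep[Section~6]{hoeffding1963}. Apply it to the real and imaginary parts. The sum of $\chi(\sigma(r))$ over a given initial segment of $I_j$ then exceeds $L2^{j/2}$ in modulus with probability at most $4e^{-L^2/4}$. There are at most $d^2$ choices of character and segment. Since $\rho_r$ is nonincreasing and at most $2^{-j}$ on $I_j$, summation by parts bounds every nontrivial eigenvalue by $L2^{-j/2}$. This proves Assumption~\ref{asp:mix}(3).

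The token frequencies are uniform, so $W_p=(\log(d\rho_R))_+\le W_\rho$. Moreover $\PP(R\rho_R\le L^{-2})\le H_d/L^2\le2/L$, and outside this event $W_p\ge W_\rho-2\log L$. Theorem~\ref{thm:upper} and Lemma~\ref{lm:stable} give the upper bound.

\paragraph{Random tables: the assumption.}
Fix $j$. Let $a_x\in\RR^\Vcal$ have entry $\rho_r$ at $\sigma_x(r)$ for $r\in I_j$, and zero elsewhere. Then $\PP(Y=v,R\in I_j)=N^{-1}\sum_xa_x(v)$. The summands are independent, lie in $[0,2^{-j}]$, have mean $\PP(R\in I_j)/d$, and have second moment at most $2^{-j}/d$. By Bernstein's inequality and $N\ge d$, Assumption~\ref{asp:mix}(2) fails for a given $(j,v)$ with probability at most $2e^{-L^2}$.

Let $a_x'$ be the projection of $a_x$ orthogonal to $\one$. Then $\|a_x'\|^2\le2^{-j}$, and by symmetry $\|\EE a_x'a_x'^T\|\le2^{-j}/(d-1)$. By Lemma~\ref{lm:chernoff}, with probability at least $1-d^{-4}$, every $h$ that sums to zero satisfies
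$$
\frac1N\sum_x(h^Ta_x')^2\le\frac dN\Big(\frac{8N}{d-1}+5L\Big)2^{-j}\|h\|_\Vcal^2\le L^42^{-j}\|h\|_\Vcal^2 .
$$
This is Assumption~\ref{asp:mix}(3).

\paragraph{Random tables: the upper bound.}
Choose $t\ge0$ that attains the supremum in $\Phi_{W_\rho}(\tau)$ to within $1$. Put $\zeta=\log(21L^3/c_0)$ and
$$
\phi_r=\big(\min\{\log(d/r),t+\tau\}-\zeta\big)_+\bI(r\le de^{-t}),\qquad f_{\sigma_x(r)}(x)=\phi_r,\qquad\bar\phi=\frac1d\sum_r\phi_r .
$$
We verify the hypotheses of Lemma~\ref{lm:noise} with uniform $\nu$ and $m=\bar\phi\one$. They are trivial if $\phi\equiv0$, so assume $t+\tau>\zeta$. Let $\eta=d^{-1}\sum_{r:\phi_r>0}e^{\phi_r}$. Then $\eta\le H_de^{-\zeta}\le2Le^{-\zeta}$. It follows that $d^{-1}\sum_re^{\phi_r}\le2$ and $\bar\phi^2\le d^{-1}\sum_r\phi_r^2\le L^2\eta$.

Fix $u$ and consider the independent matrices $M_x=N^{-1}e^{f_u(x)}(f(x)-m)(f(x)-m)^T$. They satisfy
$$
\|M_x\|\le N^{-1}e^{t+\tau-\zeta}\cdot L^2de^{-t}=\kappa^2L^2e^{-\zeta}.
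$$
The expectation of $\sum_xM_x$ over the rankings annihilates $\one$ and is invariant under the permutations that fix $u$. It thus has at most two further eigenvalues. One belongs to the centered indicator of $u$ and equals
$$
\frac1{d-1}\sum_re^{\phi_r}(\phi_r-\bar\phi)^2\le2(L^2\eta+\bar\phi^2)\le4L^2\eta .
$$
The other has multiplicity $d-2$. Since the trace is at most $2dL^2\eta$, it is also at most $4L^2\eta$. By Lemma~\ref{lm:chernoff}, with probability at least $1-d^{-3}$, for all $u$,
$$
\Big\|\sum_xM_x\Big\|\le32L^2\eta+5\kappa^2L^3e^{-\zeta}\le21\kappa^2L^3e^{-\zeta}=c_0\kappa^2 .
$$
Lemma~\ref{lm:noise} applies with $\Sigma=c_0I$ and gives
$$
\epsilon_p\le\EE[\log(d\rho_R)-\phi_R]+1\le\EE[W_\rho-\phi_R]+1\le\Phi_{W_\rho}(\tau)+\zeta+2 .
$$

\subsection{Proof of Corollary~\ref{cor:zipf}}

Let $\lambda=\log k$ and let $\omega$ be uniform on $(0,1)$. The least $R$ with $H_R\ge\omega H_k$ has law $\rho$. Since $\log r\le H_{r-1}\le H_r\le1+\log r$, we have $|\log R-\omega\lambda|\le1$. By Lemma~\ref{lm:stable}, we may replace $W_\rho$ by a uniform variable on $[L-\lambda,L]$ at a cost of at most $2$. For that variable it suffices to consider $t=L-\lambda+y$ with $0\le y\le\lambda$, and the loss at such a threshold is
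$$
\frac1\lambda\Big\{y(L-\lambda)+\frac{y^2}2+\frac{(\lambda-y-\tau)_+^2}{2}\Big\}.
$$
If $\lambda=L$, the minimum is at $y=(L-\tau)_+/2$. If $\lambda\le L/2$, the derivative in $y$ is nonnegative and the minimum is at $y=0$. Substituting these values gives the two formulas.

\subsection{Proof of Theorem~\ref{thm:minimax}}

Write $\varphi=\varphi_\gamma$, $a=\psi(\gamma)$, $c=1-\gamma$, and $\Psi(t)=\int_t^\infty\varphi$, so that $\Psi(a)=1$. We have
\begin{equation}
\label{eq:ident}
t\varphi(t)+\Psi(t)-\Psi(t+\gamma)=1,\qquad0<t\le1 .
\end{equation}
This is immediate on $[c,1]$, and by \eqref{eq:delay} the left side has derivative zero on $(0,c)$.

\paragraph{The extremal problem.}
We show that the maximum of $\Phi_W(\gamma)$ over random variables $W\in[0,1]$ is $a$. Let $S(t)=\PP(W\ge t)$ and $V(t)=\int_t^\infty S$. Then
$$
G(t):=\EE[\min\{W,t+\gamma\}\bI(W\ge t)]=tS(t)+V(t)-V(t+\gamma).
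$$
Let $G^\ast=\sup_tG(t)$. Since $-(V/t)'=(tS+V)/t^2$ almost everywhere and $V(1)=0$,
$$
V(t)\le t\int_t^1\frac{G^\ast+V(u+\gamma)}{u^2}\,du,\qquad0<t\le1 .
$$
By \eqref{eq:ident}, the function $G^\ast\Psi$ satisfies the same relation with equality. Hence $D=(V-G^\ast\Psi)_+$, which vanishes on $[1,\infty)$, satisfies $D(t)\le a^{-2}\int_t^1D$ on $[a,1]$. Gr\"onwall's inequality gives $D(a)=0$. Thus $\EE W\le a+V(a)\le a+G^\ast$, that is, $\Phi_W(\gamma)\le a$.

For equality, note that $\varphi$ is nonincreasing and left-continuous, and let $W_0$ have $\PP(W_0\ge t)=\min\{1,\varphi(t)/\varphi(a)\}$ for $t>0$. Then $\EE W_0=a+1/\varphi(a)$. By \eqref{eq:ident}, $G=1/\varphi(a)$ on $[a,1]$. Also $G$ is nondecreasing on $[0,a]$ and zero beyond $1$. Therefore $\Phi_{W_0}(\gamma)=a$.

\paragraph{From random variables to languages.}
Since $\Phi_{LW}(L\gamma)=L\Phi_W(\gamma)$, Theorem~\ref{thm:upper} gives $\epsilon^\ast(\kappa)\le aL+O(\log L)$ for every language. Conversely, given $W_0$, let $R$ be uniform on $\{1,\ldots,\lceil d^{1-W_0}\rceil\}$. The law $\rho$ of $R$ is a profile, and $|\log(d/R)-LW_0|\le\log L$ with probability at least $1-1/L$. By Lemma~\ref{lm:stable} and Theorem~\ref{thm:random}, some chain with this profile has $\epsilon^\ast(\kappa)\ge aL-O(\log L)$.

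\paragraph{Bounds on $\psi$.}
By \eqref{eq:delay}, $\varphi(t)\ge1+\log(c/t)$ on $(0,c]$, with equality when $\gamma\ge1/2$. Hence $\Psi(zc)\ge\gamma+c[2-z\{2+\log(1/z)\}]$ for $0<z<1$, and the right side equals $1$ at $z=z_\ast$. This gives $a\ge z_\ast c$, with equality when $\gamma\ge1/2$. Next, $(t\varphi)'=\varphi(t)-\varphi(t+\gamma)\ge0$ on $(0,c)$, so $\varphi(t)\le c/t$ there. Hence $\Psi(c/e)\le c+\gamma=1$ and $a\le c/e$. Finally, $\psi(0)=1/e$ because $\varphi_0(t)=1/t$, and $\psi$ is $1$-Lipschitz because each $\Phi_W$ is.

\subsection{Proof of Theorem~\ref{thm:reverse}}

The construction uses the trigonometric moment curve, on which every two points span an exposed edge \citep{gale1963}. Let $\Vcal=\ZZ_d$ and $\theta_v=2\pi v/d$. Let $X$ be uniform on the even residues. Put $\omega_x=\theta_x+3\pi/10$, $c=\cos(3\pi/10)$, and
$$
p(v|x)\propto\exp\big[-M\{\cos(\theta_v-\omega_x)-c\}^2\big],\qquad M>0 .
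$$
The exponent vanishes exactly at $v\in\{x,x+3n\}$. Since $3n$ is odd, these pairs form a partition $\mathcal P$. The law of $(X,Y)$ is invariant under $(x,v)\mapsto(x+2,v+2)$ and $(x,v)\mapsto(-x,3n-v)$, so $Y$ is uniform. As $M\to\infty$, the context distributions of both $x$ and $x+3n$ converge to the point mass at $x$. This proves the first claim for large $M$.

Expanding the square shows that $p$ is predicted exactly by
$$
E^\circ_v=(\cos\theta_v,\sin\theta_v,\cos2\theta_v,\sin2\theta_v),\qquad
\Theta^\circ(x)=M\big(2c\cos\omega_x,\,2c\sin\omega_x,\,-\tfrac12\cos2\omega_x,\,-\tfrac12\sin2\omega_x\big).
$$
Averaging over $5n\ge5$ equally spaced angles removes the frequencies $1,\ldots,4$. Hence $\Theta^\circ(X)$ has a nonsingular covariance. Every $Q_e$ has full support, so this model is nondegenerate by compactness of the convex hull. This proves the second claim.

Now take any nondegenerate model with $\epsilon_p=0$, so that $q_v=p(v|X)$ almost surely for all $v$. Suppose $\sum_va_v=0$ and $\sum_va_vE^\circ_v=0$. Then $\sum_va_v\log q_v=0$, so $(\sum_va_vE_v)^T\Theta$ is constant. The vector $\sum_va_vE_v$ lies in $\Ecal$, and \eqref{eq:curv} forces it to vanish. Thus every affine dependence among the $E_v^\circ$ also holds among the $E_v$, and there is a linear map $F$ with $E_u-E_v=F(E_u^\circ-E_v^\circ)$ for all $u,v$.

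The average of $(E^\circ_u-E^\circ_v)(E^\circ_u-E^\circ_v)^T$ over all ordered pairs is the $4\times4$ identity. Its average over $\mathcal P$ is diagonal, with entries $1-\cos(3\pi/5)$ and $1-\cos(6\pi/5)$, each appearing twice. Both exceed $1.3$. Taking the trace against $F^TF$ proves the third claim.

\subsection{Supplemental Lemmas}
\label{app:lemmas}

\begin{lemma}
\label{lm:noise}
Let $\kappa\ge2$, let $\nu$ be a positive probability vector on $\Vcal$, and let $f(x)\in[0,\infty)^\Vcal$ satisfy $\sum_v\nu(v)e^{f_v(x)}\le2$ for every $x$. Suppose there are a vector $m$ and a positive semidefinite matrix $\Sigma$, with diagonal entries at most $c_0$, such that
$$
\EE\big[e^{f_u(X)}(f(X)-m)(f(X)-m)^T\big]\preceq\kappa^2\Sigma\qquad\text{for every }u\in\Vcal .
$$
Then some $\kappa$-conditioned model of dimension $d$, without biases, satisfies $\log q_v\ge\log\nu(v)+f_v(X)-1$ for all $v$.
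\end{lemma}

\begin{proof}
Add a diagonal matrix to $\Sigma/(2c_0)$ to obtain a matrix $\Omega$ with unit diagonal. Then $\Omega\succeq\Sigma/(2c_0)$ and $\Omega\succeq I/2$. Let $U={\rm sign}(g)/20$, where $g\sim N(0,\Omega)$, and let $\Sigma_U=\Cov(U)$. The covariance of ${\rm sign}(g)$ is $2/\pi$ times the entrywise arcsine of $\Omega$. By the power series of the arcsine and the Schur product theorem, it dominates $(2/\pi)\Omega$; this is the inequality used by \citet{nesterov1998}. Hence $\Sigma_U$ is invertible and $\Sigma\preceq400\pi c_0\Sigma_U\preceq\Sigma_U/8$.

Use the logit vector $z=\log\nu+f(X)+U$. Let $E_v$ be the $v$th column of $\Sigma_U^{1/2}$, and let $\Theta=\Sigma_U^{-1/2}z$. The quantity $Z_0=\sum_v\nu(v)e^{f_v(X)}$ lies in $[1,2]$, and $|\log(Z/Z_0)|\le1/20$. Thus $\log q_v\ge\log\nu(v)+f_v(X)-1/10-\log2$, which gives the stated bound.

Let $e=\sum_v\lambda_vE_v$ for a probability vector $\lambda$, and put $w(X)=\exp(\lambda^Tf(X))/Z_0$. Then $1/2\le w\le\sum_u\lambda_ue^{f_u}$. Let $Q'$ be the law of $(X,U)$ reweighted by $w/\EE w$. Under $Q'$, the variable $U$ keeps its law and remains independent of $X$. Moreover,
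$$
\Cov_{Q'}(f)\preceq2\,\EE[w(f-m)(f-m)^T]\preceq2\kappa^2\Sigma\preceq\kappa^2\Sigma_U/4 .
$$
Therefore $I\preceq\Cov_{Q'}(\Theta)\preceq(1+\kappa^2/4)I$.

The weight that defines $Q_e$ is proportional to $\exp(\lambda^Tz)/Z$, hence to $w$ times a factor in $[\exp(-0.1),\exp(0.1)]$. So $|\log(dQ_e/dQ')|\le0.2$. A variance is the minimum of a mean squared deviation, so the variances under $Q_e$ and $Q'$ differ by at most a factor $\exp(0.2)$. It follows that \eqref{eq:curv} holds with
$$
B^2/b^2=\exp(0.4)(1+\kappa^2/4)\le3\kappa^2/4 .\qedhere
$$
\end{proof}

The last inequality has slack, so the lemma remains true if each probability in the law of $U$ is changed by at most one percent. Such a law can be generated as a function of sufficiently many independent copies of any nonconstant finite random variable, such as the earlier increments of a chain with $\rho_1<1$.

\begin{lemma}
\label{lm:stable}
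If $W,W'\in[0,L]$ and $\PP(|W-W'|>a)\le\delta$, then $|\Phi_W(\tau)-\Phi_{W'}(\tau)|\le2a+\delta L$.
\end{lemma}

\begin{proof}
We have $\Phi_W(\tau)=\inf_{t\ge0}\EE\ell(W,t)$, where $\ell(y,t)=y\,\bI(y<t)+(y-t-\tau)_+$ lies in $[0,L]$. Fix $t\ge0$, put $t'=(t-a)_+$, and suppose $|W-W'|\le a$. If $W<t'$, then $W'<t$ and $\ell(W,t')=W\le\ell(W',t)+a$. Otherwise $\ell(W,t')=(W-t'-\tau)_+\le\ell(W',t)+2a$. Taking expectations and the infimum over $t$ proves one direction, and the other is symmetric.
\end{proof}

\begin{lemma}
\label{lm:chernoff}
Let $M_i$ be finitely many independent positive semidefinite $d\times d$ matrices with $\|M_i\|\le r$, and let $\mu=\|\sum_i\EE M_i\|$. With probability at least $1-d^{-4}$, $\ \|\sum_iM_i\|\le8\mu+5rL$.
\end{lemma}

\begin{proof}
The matrix Chernoff inequality \citep[Theorem~1.1]{tropp2012} implies $\PP(\|\sum_iM_i\|\ge y)\le d(e\mu/y)^{y/r}$ for $y\ge\mu$. At $y=8\mu+5rL$, the right side is at most $de^{-y/r}\le d^{-4}$.
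\end{proof}

\end{appendices}
\end{document}
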